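# A Denjoy–Carleman dichotomy for the convergence of iterates in constrained optimization without constraint qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract**

For general smooth problems, convergence theorems that avoid constraint qualifications describe only the limit points of a method. We determine, among the Denjoy–Carleman classes of smooth data, exactly when the iterates themselves can be made to converge. If the class is not quasianalytic, as happens for every Gevrey class of order greater than one, this is impossible. For every deterministic or randomized method based on exact derivative and proximal evaluations, there are convex programs in three variables, with a compact feasible set and a known feasible point, on which the probability of converging to a minimizer is arbitrarily small. No rate for the objective error can be guaranteed either, even when the minimizer is unique. If the class is quasianalytic, a single Inexact Restoration method converges Q-quadratically to a complementary approximate KKT (CAKKT) point, on convex and nonconvex problems alike. It requires only that the nearly feasible points form a bounded set and that points of arbitrarily small infeasibility can be supplied. Multipliers need not exist and solutions need not be isolated. Each iteration eventually costs one matrix factorization and a fixed number of evaluations; this number and the convergence constants depend on the problem.

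**Keywords:** nonlinear optimization, inexact restoration, sequential optimality conditions, convergence of iterates, quasianalytic classes

## 1 Introduction

This paper is about the nonlinear program

$$\min f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\le 0, \tag{NLP}$$

with smooth $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$, when no constraint qualification (CQ) is assumed. Minimizers may then violate the Karush-Kuhn-Tucker (KKT) conditions, and methods are analyzed through sequential optimality conditions [1, 2]. One of the strongest is the *complementary approximate KKT* (CAKKT) condition [3]. Augmented Lagrangian methods attain it under a Łojasiewicz-type inequality [3], and other methods do so when the constraints are analytic [23]. Andreani, Ramos and Secchin [4] designed an Inexact Restoration (IR) method, in the tradition of [19], that attains it without such an inequality, under the usual IR hypotheses.

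These theorems say that limit points are CAKKT. They do not say that the iterates converge, or how fast. Such conclusions normally require regularity. For a convex program with a KKT pair, the proximal method of multipliers converges [24]. For tame problems under a CQ, several sequential quadratic programming methods converge [8]. Superlinear rates have been proved under second-order conditions or error bounds [7, 14, 17]. Since [4] removes the hypothesis of analytic type from the theory of limit points, it is natural to ask whether it can also be removed from the theory of convergence. In other words, what must be assumed about the data so that *some* method converges without a CQ?

We answer this question on the Denjoy–Carleman scale, which classifies smooth functions by the growth of their derivatives. A class is *quasianalytic* if its members are determined by their Taylor series at one point. There are only two possibilities (Theorem 5.5).

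- **The class is not quasianalytic.** Then no method converges to a minimizer on all convex programs of the class with three variables, a compact feasible set and a known feasible point. The method may be randomized, may read derivatives of all orders and may solve proximal subproblems exactly. It still cannot guarantee any positive probability of success (Theorem 3.5), or any rate for the objective error (Theorem 3.6). In particular, this holds for $C^\infty$ data.
- **The class is quasianalytic.** Then Algorithm 1, which does not know the class, converges Q-quadratically to a CAKKT point (Theorem 5.4). We assume only that the nearly feasible points form a bounded set and that restoration does not fail.

So there is no class on this scale in which convergence is possible but necessarily slow.

The closest negative results concern particular methods or fixed horizons. Smooth convex examples with non-convergent central paths appear in [12]. Bolte and Pauwels [9] construct convex functions with prescribed nested sublevel sets, and use them to defeat a list of classical methods. Zhang, Chen, Xu and Zhang [27] show that zero-respecting first-order methods cannot approximate the optimal value of convex simple bilevel problems within a prescribed number of steps. Our construction combines nested convex sets with the resisting oracle technique of [22]. To our knowledge, it is the first to exclude convergence of the iterates for all methods.

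The positive result also has predecessors. Extrapolation of penalty trajectories goes back to [11], and generic perturbation of a homotopy to [10]. Extrapolation in a fractional power of the parameter is the endgame of Morgan, Sommese and Wampler [21]. Fast convergence is known for isolated singular roots by deflation [18], for corank-one polynomial systems [15], and for semidefinite programs [20]. Power reparametrizations of central paths are studied in [5, 6]. We use these ideas in a globally convergent method that tolerates divergent expansions. The required geometry comes from the o-minimality theorem of Rolin, Speissegger and Wilkie [25].

Section 2 collects the background. Section 3 treats the non-quasianalytic classes. The IR method is stated in Section 4 and analyzed in Section 5, which ends with the dichotomy. Section 6 concludes.

## 2 Preliminaries and notation

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\mathbb B$ for the closed unit ball. The positive part $g^+$ is taken by components. A smooth function is *flat* at a point if it vanishes there together with all its derivatives. The Lagrangian and the infeasibility measure of (NLP) are

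$$\mathcal L(x,\lambda,\mu):=f(x)+h(x)^T\lambda+g(x)^T\mu,\qquad \phi(x):=\tfrac12\|h(x)\|^2+\tfrac12\|g^+(x)\|^2 .$$

We call (NLP) *convex* if $f$ and the $g_j$ are convex and $h$ is affine. Arithmetic is exact throughout.

### 2.1 The CAKKT condition

**Definition 2.1** ([3]). A feasible $\bar x$ is a *CAKKT point* if there are $x^k\to\bar x$, $\lambda^k\in\mathbb R^m$ and $\mu^k\in\mathbb R^p_+$ with

$$\nabla_x\mathcal L(x^k,\lambda^k,\mu^k)\to0,\qquad \sum_i|\lambda_i^kh_i(x^k)|+\sum_j|\mu_j^kg_j(x^k)|\to0 .$$

Local minimizers are CAKKT points. For convex programs, CAKKT points are global minimizers [3, Theorem 4.2]. Under the weak CQ called CAKKT-regularity, they are KKT points [2].

For $t>0$, the multipliers $\lambda=h(x)/t$ and $\mu=g^+(x)/t$ satisfy

$$\nabla_x\mathcal L(x,\lambda,\mu)=\nabla f(x)+\frac{\nabla\phi(x)}t,\qquad \sum_i|\lambda_ih_i(x)|+\sum_j|\mu_jg_j(x)|=\frac{2\phi(x)}t. \tag{1}$$

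### 2.2 Denjoy–Carleman classes

A *weight sequence* is a positive sequence $M=(M_k)_{k\ge0}$ with $1=M_0\le M_1$ and $M_k^2\le M_{k-1}M_{k+1}$. It is non-decreasing, and $M_jM_k\le M_{j+k}$.

**Definition 2.2.** A function $u\in C^\infty(\mathbb R^n)$ belongs to $C_M$ if, on each compact set, there are $C,A>0$ such that

$$|\partial^\alpha u(x)|\le C\,A^{|\alpha|}\,|\alpha|!\,M_{|\alpha|}\quad\text{for all multi-indices }\alpha. \tag{2}$$

We call (NLP) a *$C_M$ program* if $f$ and all $h_i$, $g_j$ belong to $C_M$.

The class is *quasianalytic* if none of its nonzero members is flat at a point. By the Denjoy–Carleman theorem [13, Section 1.3], this is equivalent to

$$\sum_{k\ge0}\frac{M_k}{(k+1)M_{k+1}}=\infty. \tag{DC}$$

**Example 2.1.** The sequence $M_k=1$ gives the analytic functions. The Gevrey classes $M_k=(k!)^{s-1}$, $s>1$, violate (DC). The sequence $M_k=\prod_{j=1}^k\log^\sigma(e+j)$, $\sigma>0$, satisfies (DC) exactly when $\sigma\le1$.

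Under (DC), the restrictions of $C_M$ functions to compact boxes are definable in a polynomially bounded o-minimal structure [25]. "Definable" will always refer to this structure. We use the following facts.

**D1** Sets and functions obtained from definable ones by first-order formulas are definable. The monotonicity, cell decomposition and fiber dimension theorems hold, and definable maps do not increase dimension. A definable subset of $\mathbb R^n$ has empty interior if and only if its dimension is less than $n$, and it is then nowhere dense [26, Chapters 3 and 4].

**D2** A positive definable function of $t\in(0,\delta)$ is at least $t^N$ for some $N$ and all small $t$.

**D3** If $\xi:(0,\delta)\to\mathbb R^n$ is bounded and definable, then for some integer $c\ge1$ the map $z\mapsto\xi(z^c)$ extends to a $C^\infty$ map on an interval $[0,\delta')$.

Fact D2 is polynomial boundedness. Fact D3 follows from the curve selection lemma in [25, Section 5], which parametrizes the graph of $\xi$ near $t=0$ by quasianalytic germs $(t(s),x(s))$, $s>0$. Indeed, $t(s)$ is not flat at $0$, so $t(s)=s^cw(s)$ with $w$ smooth and $w(0)>0$. Then $z=s\,w(s)^{1/c}$ is a smooth local coordinate and $t=z^c$. The Taylor series in D3 may diverge.

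## 3 Non-quasianalytic classes: failure of every method

In this section (DC) is false. Let $\mathcal G_M$ be the set of convex, coercive functions $g\in C_M$ on $\mathbb R^3$ with $g\ge0$ and $g(0)=0$. Our test problems are

$$\min\ -x_2\quad\text{s.t.}\quad g(x)\le0,\qquad g\in\mathcal G_M. \tag{3}$$

The feasible set $K(g):=\{x\mid g(x)=0\}$ is compact and convex, and it contains the origin.

**Definition 3.1.** A *query* is a pair $(z,\psi)$, where $z\in\mathbb R^3$ and $\psi:\mathbb R\to\mathbb R$ is convex and non-decreasing. Its *answer* is the point

$$u=\operatorname*{argmin}_v\ \psi(g(v))+\tfrac12\|v-z\|^2, \tag{4}$$

together with the value and all derivatives of $g$ at $u$. A *method* draws a random seed $\omega$ and makes a sequence of queries $(z^k,\psi_k)$, with answer points $u^k$. After $k$ answers it outputs a point $x^k$ and chooses its next query. Both are arbitrary functions of $\omega$ and of those answers. We require only that, for each $g$, the points $z^k$, $u^k$ and $x^k$ be measurable in $\omega$.

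The choice $\psi=0$ is an ordinary evaluation at $z$. Since the objective of (3) is linear, other choices give exact solutions of proximal penalty and proximal augmented Lagrangian subproblems. An algorithm that makes several evaluations per iteration fits the definition by taking $x^k$ to be its latest iterate.

### 3.1 Technical results

Let $\mathcal E\subset C_M$ consist of the functions that satisfy (2) for *every* $A>0$, with $C$ depending on $A$ and on the compact set. By Leibniz's rule, $\mathcal E$ is an algebra. Its compactly supported members have finite norm

$$\|u\|_M:=\sup_{x,\alpha}\frac{|\partial^\alpha u(x)|}{|\alpha|!\,M_{|\alpha|}}.$$

The first lemma is standard. It is the only place in this section where the failure of (DC) is used.

**Lemma 3.1.**

(a) *There is a smooth convex $\theta:\mathbb R\to\mathbb R$, with $\theta=0$ on $(-\infty,0]$ and $\theta'>0$ on $(0,\infty)$, such that $\theta\circ q\in\mathcal E$ for every quadratic polynomial $q$.*

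(b) *If $K$ is compact and $V\supset K$ is open, there is $\chi\in\mathcal E$ with $0\le\chi\le1$, compact support in $V$, and $\chi=1$ near $K$.*

*Proof.* The terms $b_k$ of the series (DC) are non-increasing and summable, and $b_0\cdots b_{k-1}=1/(k!M_k)$. Choose $\varepsilon_j>0$ with $\sum_k\min\{b_k,\varepsilon_j\}\le2^{-j}$, and set $a_k:=\sum_j\min\{b_k,\varepsilon_j\}$. Then $(a_k)$ is non-increasing and summable, and $a_k/b_k\to\infty$.

Let $w$ be the infinite convolution of the uniform densities on intervals of lengths $a_0,a_0,a_1,a_2,\dots$ starting at $0$. By [13, Theorem 1.3.5], $w$ is a smooth, compactly supported probability density, and

$$|w^{(k)}|\le \frac{2^k}{a_0\cdot a_0a_1\cdots a_{k-1}}.$$

Hence $w\in\mathcal E$. Translate $w$ so that its support begins at $0$, and let $\theta$ be its second primitive vanishing on $(-\infty,0]$. Then $\theta,\theta'\in\mathcal E$, $0\le\theta'\le 1$, $\theta'>0$ on $(0,\infty)$, and $\theta'=1$ on some interval $[s_0,\infty)$.

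Let $\kappa\in\{\theta,\theta'\}$. For $x$ in a compact set and $\|v\|=1$, write $q(x+sv)=q(x)+q_1s+q_2s^2$, with $|q_1|,|q_2|\le R$ and $R\ge1$. The $k$-th derivative of $\kappa\circ q$ along $v$ is

$$\sum_{i\le k/2}\frac{k!}{i!\,(k-2i)!}\,\kappa^{(k-i)}(q(x))\,q_1^{k-2i}q_2^i .$$

For each $A\le1$, its modulus is at most $C_A(2R\sqrt A)^k\,k!\,M_k$. Polarization gives the same bound for mixed derivatives, up to a factor $e^k$. Thus $\kappa\circ q\in\mathcal E$, which proves (a).

For (b), cover $K$ by finitely many open balls, with centers $c_i$ and radii $\rho_i$, such that $c_i+2\rho_i\mathbb B\subset V$. Take

$$\chi(x):=1-\prod_i\theta'\!\left(\frac{s_0(\|x-c_i\|^2-\rho_i^2)}{3\rho_i^2}\right).\qquad\square$$

Call $g\in\mathcal G_M$ *admissible* if $0\in\operatorname{int}K(g)$ and $\nabla^2g$ is positive definite outside $K(g)$. An example is $g_0(x):=\theta(\|x\|^2-100)$. The next lemma shrinks the feasible set of an admissible function by a small, local change that preserves convexity.

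**Lemma 3.2.** *Let $g$ be admissible, and let $T$ be compact and convex with $0\in T\subset\operatorname{int}K(g)$. Let $V\supset K(g)$ and $V'\supset T$ be open, and let $\eta>0$. There is an admissible $g'\ge g$ such that*

$$T\subset\operatorname{int}K(g'),\qquad K(g')\subset V',\qquad \|g'-g\|_M\le\eta,$$

*and $g'-g$ has compact support in $V$.*

*Proof.* Each point outside $T$ lies outside some closed ball that contains $T$ in its interior. By compactness, finitely many such balls exclude all of $K(g)\setminus V'$. Write them as $\{q_i\le0\}$ with $q_i(x)=\|x-c_i\|^2-\rho_i^2$, and put $w:=\sum_i\theta\circ q_i$. Since

$$\nabla^2(\theta\circ q_i)=\theta''(q_i)\nabla q_i\nabla q_i^T+2\theta'(q_i)I,$$

the function $w$ is convex, and its Hessian is positive definite wherever $w>0$.

Take $\chi$ from Lemma 3.1(b), supported in $V$ and equal to $1$ on an open set $W\supset K(g)$. Define $g':=g+\varepsilon\chi w$ with $\varepsilon>0$. Its zero set is $K(g)\cap\{w=0\}$, which has the required position. The norm bound holds for small $\varepsilon$.

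On $W$ we have $\nabla^2g'=\nabla^2g+\varepsilon\nabla^2w$. This matrix is positive semidefinite, and it is positive definite wherever $g'>0$. On the compact set $\operatorname{supp}\chi\setminus W$, the matrix $\nabla^2g$ is uniformly positive definite, and so is $\nabla^2g'$ for small $\varepsilon$. Elsewhere $g'=g$. Hence $g'$ is admissible. □

From now on, fix a method and a number $\delta>0$. A *state* is a tuple $\sigma=(k,g,V,\mathcal B)$ such that:

- $g$ is admissible and $V\supset K(g)$ is open;
- $\mathcal B$ is an event with $\mathbb P(\mathcal B)<\delta$;
- for $\omega\notin\mathcal B$, the points $u^1,\dots,u^k$ of the run on $g$ lie outside $V\setminus\{0\}$.

For instance, $\sigma_0=(0,g_0,\mathbb R^3,\emptyset)$ is a state. A *successor* of $\sigma$ is a state $(k+1,g',V',\mathcal B')$ such that

$$V'\subset V,\qquad \mathcal B'\supset\mathcal B,\qquad g'\ge g,\qquad \|g'-g\|_M\le2^{-k},$$

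and $g'-g$ has compact support in $V$. A *chain* is a sequence of states $\sigma_k=(k,g_k,V_k,\mathcal B_k)$, each a successor of the previous one.

In an infinite chain, $g_k$ converges with all derivatives to some $g_\infty\in\mathcal G_M$, and $K(g_\infty)=\bigcap_kK(g_k)$. The event $\mathcal B_\infty:=\bigcup_k\mathcal B_k$ has probability at most $\delta$.

**Lemma 3.3.** *Let $(k,g,V,\mathcal B)$ be a state. Let $\tilde g\in\mathcal G_M$ satisfy $\tilde g\ge g$, with $\tilde g-g$ flat at $0$ and at all points outside $V$. For $\omega\notin\mathcal B$, the runs on $g$ and $\tilde g$ have the same first $k$ answers, the same outputs $x^1,\dots,x^k$, and the same $(k+1)$-th query. This applies when $\tilde g$ is a later function, or the limit, of a chain through the state.*

*Proof.* Suppose that the $i$-th queries agree, where $i\le k$. The difference $\tilde g-g$ is flat at $u^i$. Replacing $g$ by $\tilde g$ does not decrease the objective in (4), and it leaves its value at $u^i$ unchanged. So $u^i$ is still the unique minimizer, and the derivatives at $u^i$ agree. Induction on $i$ proves the first assertion.

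For the second, all later increments in a chain are supported in $V$ and vanish near $0$. Flatness is preserved in the limit. □

A *profile* is the convex hull $T\subset\mathbb R^2$ of the origin and a non-empty finite subset of $\{x_2>0\}$. Its *lifts* are the sets

$$T_\zeta:=\{(x_1,x_2,\zeta x_2)\mid(x_1,x_2)\in T\},\qquad\zeta\in\mathbb R.$$

Distinct lifts meet only at the origin. We say that $T$ *fits* a state if $T_\zeta\subset\operatorname{int}K(g)$ for some $\zeta$. The state is *$\eta$-tight* for $T$ if, for one such $\zeta$, also $K(g)\subset T_\zeta+\eta\mathbb B$.

We will use the following observation on infinite chains:

$$\begin{gathered}\text{if }\ T_{\zeta_k}\subset K(g_k)\subset T_{\zeta_k}+\eta_k\mathbb B\ \text{ along a subsequence with }\eta_k\to0,\\ \text{then }\ K(g_\infty)=T_\zeta\ \text{ for some }\zeta.\end{gathered} \tag{5}$$

Indeed, the sets $K(g_k)$ are compact and nested. So the $\zeta_k$ are bounded, and any cluster point $\zeta$ has this property.

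**Lemma 3.4.** *If $T$ fits a state, then for each $\eta>0$ the state has a successor that is $\eta$-tight for $T$.*

*Proof.* Let $(k,g,V,\mathcal B)$ be the state, and put $\gamma:=(\delta-\mathbb P(\mathcal B))/2$. Let $z$ be the random point $z^{k+1}$ of the run on $g$.

The values of $\zeta$ with $T_\zeta\subset\operatorname{int}K(g)$ form a non-empty open set, and the sets $T_\zeta\setminus\{0\}$ are pairwise disjoint. Hence one such $\zeta$ satisfies $\mathbb P(z\in T_\zeta\setminus\{0\})=0$. By continuity of measure, there is an open set $V''$ with

$$T_\zeta\subset V''\subset V\cap(T_\zeta+\eta\mathbb B),\qquad \mathbb P(z\in V''\setminus\{0\})<\gamma.$$

Put $\mathcal B'':=\mathcal B\cup\{z\in V''\setminus\{0\}\}$. Lemma 3.2 gives an admissible $g'\ge g$ with $T_\zeta\subset\operatorname{int}K(g')$ and $K(g')\subset V''$, such that $g'-g$ is compactly supported in $V$ and has norm at most $2^{-k}$.

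Let $u$ be the $(k+1)$-th answer point of the run on $g'$, and let $\omega\notin\mathcal B''$. By Lemma 3.3, the corresponding query point is $z$, so either $z=0$ or $z\notin K(g')$. Suppose that $u\in K(g')$. Then $\nabla g'(u)=0$, and $\psi_{k+1}\circ g'$ has zero derivative at $u$ because $\psi_{k+1}$ is locally Lipschitz. Optimality in (4) gives $u=z$, and hence $u=0$. Therefore $u\notin K(g')\setminus\{0\}$ whenever $\omega\notin\mathcal B''$.

By continuity of measure again, there is an open set $V'$ with $K(g')\subset V'\subset V''$ and

$$\mathbb P(\omega\notin\mathcal B'',\ u\in V'\setminus\{0\})<\gamma.$$

With $\mathcal B':=\mathcal B''\cup\{u\in V'\setminus\{0\}\}$, the tuple $(k+1,g',V',\mathcal B')$ is the required successor. □

### 3.2 The impossibility results

Lemma 3.4 keeps the feasible set in a plane that the method never hits, except at the origin. We can therefore make any small part of the top edge of a profile look optimal, wait until the method goes there, and then cut that part back. For a deterministic method it is enough to alternate between two parts. For a randomized method we apply the same idea recursively.

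**Theorem 3.5.** *Suppose that* (DC) *fails. For every method and every $\varepsilon>0$, there is $g\in\mathcal G_M$ such that $K(g)$ is a plane polygon and*

$$\mathbb P\big(\{x^k\}\text{ converges to a minimizer of (3)}\big)<\varepsilon .$$

*In particular, every deterministic method fails to converge to a minimizer on some problem (3).*

*Proof.* Suppose that this probability is at least $\varepsilon$ for all such $g$, and take $\delta:=\varepsilon/2$.

For a non-degenerate compact interval $I$, let $2I$ denote the open interval with the same midpoint and twice the length. In this proof we use only profiles whose top face, where $x_2$ is maximal, is a non-degenerate segment $I\times\{y\}$.

Let such a profile $T$ fit a state $\sigma$ with index $k$. Consider the finite chains $\sigma=\sigma_k,\dots,\sigma_\ell$ such that $T$ fits $\sigma_\ell$. Define $\Gamma(\sigma,T)$ as the supremum, over these chains, of the probability of the event

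$$\omega\notin\mathcal B_\ell,\ \text{ and the run on }g_\ell\text{ has }x_1^i\in2I\text{ for some }k<i\le\ell. \tag{6}$$

Let $\pi\in[0,1]$ be the infimum of $\Gamma(\sigma,T)$ over all such pairs. There is at least one pair, since the triangle with vertices $(0,0)$ and $(\pm1,1)$ fits $\sigma_0$. We will show that every pair satisfies $\Gamma(\sigma,T)\ge\pi+\delta$, which contradicts the definition of $\pi$.

*Construction of a chain.* Fix $(\sigma,T)$ and an integer $r\ge1$. Choose non-degenerate compact intervals $I_1,\dots,I_r\subset I$ such that the closures of the $2I_s$ are pairwise disjoint and contained in $2I$. Starting at $\sigma$, we build an infinite chain in rounds $j=1,2,\dots$. The profile $T$ will fit the state at the beginning of each round.

In round $j$, let $s\equiv j\pmod r$. For small $\gamma>0$, the profile

$$T^j:=\operatorname{conv}\big(T\cup(I_s\times\{y+\gamma\})\big)$$

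also fits the current state. Its top face is $I_s\times\{y+\gamma\}$. By the definition of $\pi$, we can extend the chain by finitely many states so that $T^j$ fits the last one and the event (6) for this extension and for $T^j$ has probability greater than $\pi-1/j$. Call this event $E_j$. Since $T\subset T^j$, Lemma 3.4 lets us end the round with one more state, which is $(1/j)$-tight for $T$.

*The limit problem.* By (5), $K(g_\infty)=T_\zeta$ for some $\zeta$. Every minimizer of (3) for $g_\infty$ therefore has its first coordinate in $I$. Let $\mathcal S$ be the event that $\omega\notin\mathcal B_\infty$ and the run on $g_\infty$ converges to a minimizer. By assumption,

$$\mathbb P(\mathcal S)\ge\varepsilon-\delta=\delta. \tag{7}$$

Put $E_j':=E_j\setminus\mathcal B_\infty$. Each $E_j$ is disjoint from some $\mathcal B_{\ell_j}$ with $\ell_j\to\infty$, and $\mathbb P(\mathcal B_\infty\setminus\mathcal B_{\ell_j})\to0$. Hence

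$$\liminf_j\mathbb P(E_j')\ge\pi. \tag{8}$$

By Lemma 3.3, on $E'_j$ the run on $g_\infty$ has $x_1^i\in2I_s$ at some index $i$ of round $j$.

Since the closures of the $2I_s$ are disjoint, we can fix $s$ such that

$$\mathbb P\big(\omega\in\mathcal S,\ \lim_ix_1^i\in\overline{2I_s}\big)\le1/r.$$

If $\omega\in\mathcal S$ belongs to $E_j'$ for infinitely many $j\equiv s\pmod r$, then its limit lies in $\overline{2I_s}$. By Fatou's lemma,

$$\limsup_{j\equiv s}\mathbb P(\mathcal S\cap E_j')\le1/r. \tag{9}$$

*The contradiction.* Let $\mathcal V$ be the event that $\omega\notin\mathcal B_\infty$ and the run on $g_\infty$ has $x_1^i\in2I$ for some $i>k$. It contains $\mathcal S$ and every $E_j'$. So (7)–(9) give

$$\mathbb P(\mathcal V)\ge\delta+\pi-1/r.$$

On the other hand, $T$ fits every state of the chain. By Lemma 3.3, each $\omega\in\mathcal V$ satisfies (6) for all large $\ell$. Thus $\Gamma(\sigma,T)\ge\mathbb P(\mathcal V)$. Letting $r\to\infty$, we obtain $\Gamma(\sigma,T)\ge\pi+\delta$. □

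When the minimizer is unique, a penalty method does converge to it. The same construction shows that this convergence can be arbitrarily slow, for every method.

**Theorem 3.6.** *Suppose that* (DC) *fails. Fix a method, a number $\varepsilon>0$ and a positive sequence $r_k\to0$. There is $g\in\mathcal G_M$ such that $K(g)$ is a segment, problem (3) has a unique minimizer $\bar x$, and*

$$\mathbb P\big(|x_2^k-\bar x_2|=O(r_k)\big)<\varepsilon .$$

*Proof.* Take $\delta:=\varepsilon/2$, and let $T(y)$ be the segment from $(0,0)$ to $(0,y)$. We build a chain from $\sigma_0$ together with nested intervals $[\alpha_j,\beta_j]$, starting with $[\alpha_1,\beta_1]=[1,2]$. The profile $T(\beta_j)$ will fit the state at the beginning of round $j$.

In round $j$, choose $2^j$ disjoint non-degenerate closed subintervals of $[\alpha_j,\beta_j]$, each of at most half its length. Let $d_j>0$ be the smallest gap between them. Using Lemma 3.4, append one or more states that are $(1/j)$-tight for $T(\beta_j)$, until the index $k_j$ satisfies $2j\,r_{k_j}<d_j$.

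The closed $j\,r_{k_j}$-neighborhoods of the subintervals are disjoint. So one of them contains the value $x_2^{k_j}$ of the run on $g_{k_j}$ with probability at most $2^{-j}$. Take the corresponding subinterval as $[\alpha_{j+1},\beta_{j+1}]$. The profile $T(\beta_{j+1})\subset T(\beta_j)$ still fits.

The intervals shrink to a point $y$, and $T(\beta_j)$ decreases to $T(y)$. By (5), $K(g_\infty)=T(y)_\zeta$ for some $\zeta$, so the minimizer is unique and $\bar x_2=y$. By Lemma 3.3 and the Borel–Cantelli lemma, for almost every $\omega\notin\mathcal B_\infty$ the run on $g_\infty$ satisfies $|x_2^{k_j}-y|>j\,r_{k_j}$ for all large $j$. □

**Remark 1.** The CAKKT points of (3) are its minimizers, so Theorem 3.5 also excludes convergence to CAKKT points. The same is true of the weaker approximate KKT condition of [1]. Indeed, suppose that $x^k\to\bar x$, $\mu^k\ge0$ and $\nabla_x\mathcal L(x^k,\mu^k)\to0$. By convexity and $g\ge0$, every feasible $v$ satisfies $f(v)=\mathcal L(v,\mu^k)\ge f(x^k)+o(1)$.

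**Remark 2.** Definition 3.1 does not cover procedures with outside knowledge of the feasible set, such as an exact projection onto it.

## 4 An Inexact Restoration method with extrapolation

We return to the general problem (NLP) and make two assumptions.

**A1** The set $S:=\{x\mid\phi(x)\le1\}$ is bounded.

**A2** A restoration procedure is available that, given $t\in(0,1/4]$, returns a point $r$ with $\phi(r)\le t$.

If a feasible point is known, the procedure may simply return it. Nothing is assumed about the location of $r$ or the value $f(r)$. In particular, the bounded deterioration hypothesis H4 of [4] is not needed.

For a vector $a\in\mathbb R^n$, which we omit from the notation, define

$$F(x,t):=f(x)+\frac{\phi(x)}t+\frac t2\|x-ta\|^2,$$

$$G(x,t):=\nabla_xF(x,t)=\nabla f(x)+\frac{\nabla\phi(x)}t+tx-t^2a.$$

With $J(x):=\{j\mid g_j(x)>0\}$, let

$$H(x,t):=\nabla^2f+tI+\frac1t\sum_i\big(h_i\nabla^2h_i+\nabla h_i\nabla h_i^T\big)+\frac1t\sum_{j\in J(x)}\big(g_j\nabla^2g_j+\nabla g_j\nabla g_j^T\big),$$

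where all functions are evaluated at $x$. This matrix is the Jacobian of $G(\cdot,t)$ wherever $J$ is locally constant.

The method follows a curve of zeros of $G$, squaring $t$ at each iteration. It uses a trial vector $a$ and a trial integer $\nu$, which is a guess for a common denominator of the exponents in the expansion of the curve.

---

**Algorithm 1** Inexact Restoration with extrapolation

Fix a list of pairs $(\nu,a)$, with $\nu\ge1$ an integer and $a\in\mathbb Q^n\setminus\{0\}$, in which every such pair occurs infinitely often. Put $t_k:=4^{-2^k}$, so that $t_{k+1}=t_k^2$. Set $k\leftarrow0$.

1. *Restart.* Take the next pair $(\nu,a)$ from the list. Obtain $r$ with $\phi(r)\le t_k$. Compute $x^k\in S$ such that $F(x^k,t_k)\le F(r,t_k)$ and
$$\|G(x^k,t_k)\|\le t_k^{2\nu}\quad\text{or}\quad\phi(x^k)>1/2. \tag{10}$$
Set $\Delta_k:=t_k^{1/\nu}$.

2. *Optimization step.* Write $t:=t_k$, $D:=2\nu^2$ and $H_k:=H(x^k,t)$. If $H_k$ is singular, set $k\leftarrow k+1$ and go to Step 1. Otherwise, for $j=0,\dots,D$, put $z_j:=t^{1/\nu}(1-jt^\nu)$, and obtain $x^{k,j}$ from $x^k$ by $2D+4$ steps of
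$$x\leftarrow x-H_k^{-1}G(x,z_j^\nu). \tag{11}$$

3. *Restoration by extrapolation.* Let $y$ be the value at $z=t^{2/\nu}$ of the polynomial of degree at most $D$ that interpolates the points $(z_j,x^{k,j})$.

4. *Acceptance test.* If
$$\|G(y,t_{k+1})\|\le t_{k+1},\qquad \phi(y)\le t_{k+1}^{1+1/\nu},\qquad \|y-x^k\|\le\Delta_k, \tag{12}$$
set $x^{k+1}:=y$ and $\Delta_{k+1}:=\min\{t_{k+1}^{1/\nu},\ \nu\|x^{k+1}-x^k\|^2\}$; then set $k\leftarrow k+1$ and go to Step 2. Otherwise, set $k\leftarrow k+1$ and go to Step 1.

---

**Remark 3.** For equality constraints, the correction in (11) is the $d$-part of the stationary point of

$$\begin{aligned}\min\ &G(x,z_j^\nu)^Td+\tfrac12d^T\big(\nabla_{xx}^2\mathcal L(x^k,h(x^k)/t)+tI\big)d+\tfrac12\|s\|^2\\ \text{s.t.}\ &\sqrt t\,s_i+\nabla h_i(x^k)^Td=0,\quad i=1,\dots,m.\end{aligned}$$

This has the form of the optimization step of [4], with $\sqrt t$ in place of $h_i$ as the coefficient of the auxiliary variable $s_i$.

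### 4.1 Well-definedness of the method

**Lemma 4.1.** *Under A1 and A2, Algorithm 1 generates an infinite sequence, and each step takes finitely many evaluations.*

*Proof.* Since $Dt^\nu\le2\nu^24^{-\nu}\le1/2$, the nodes $z_j$ are positive and distinct. So only Step 1 needs an argument.

Apply the gradient method with Armijo backtracking to $F(\cdot,t_k)$, starting at $r$ and rejecting trial points outside $S$. Suppose that (10) never holds. Then the iterates stay in the compact set $\{\phi\le1/2\}\subset\operatorname{int}S$. Since $G(\cdot,t_k)$ is locally Lipschitz, the step sizes are bounded away from zero. The gradient norms are also bounded away from zero, so each step reduces $F(\cdot,t_k)$ by a fixed amount. This is impossible on a compact set. □

## 5 Convergence in quasianalytic classes

### 5.1 Technical results

In this subsection, (DC) holds and (NLP) is a $C_M$ program satisfying A1. Fix a compact box $Q$ that contains $S$ in its interior. Let $U$ be the open set of points of $\operatorname{int}Q$ near which $J$ is constant. The definable set $Q\setminus U$ is contained in the union of the boundaries of $Q$ and of the open sets $\{g_j>0\}$. Hence its dimension is less than $n$.

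**Lemma 5.1.** *There is $a\in\mathbb Q^n\setminus\{0\}$ such that, for all small $t>0$, every zero $x\in Q$ of $G(\cdot,t)$ lies in $U$ and has $H(x,t)$ nonsingular.*

*Proof.* Write $G(x,t)=t^2(\Psi_t(x)-a)$, where $\Psi_t$ does not depend on $a$. On $U$, the map $\Psi_t$ is smooth and has Jacobian $H/t^2$.

Let $\Sigma$ be the definable set of pairs $(t,a)\in(0,1)\times\mathbb R^n$ such that $a$ belongs to $\Psi_t(Q\setminus U)$ or is a critical value of $\Psi_t|_U$. By D1 and Sard's theorem, each slice of $\Sigma$ with fixed $t$ has dimension less than $n$. So $\dim\Sigma\le n$.

It follows that the vectors $a$ for which $\{t\mid(t,a)\in\Sigma\}$ is infinite form a definable set of dimension at most $n-1$. This set is nowhere dense. Any nonzero rational vector outside it has the required property. □

Fix such a vector $a$. For small $t$, the zero set $X(t)$ of $G(\cdot,t)$ in $Q$ is compact and discrete, hence finite. By cell decomposition, for small $t$ it consists of the values of finitely many continuous definable curves $\xi(t)$. We call these curves *branches*.

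**Lemma 5.2.** *There are integers $N,c\ge1$ such that the following hold for all small $t$.*

(a) *If $x\in Q$ and $\|G(x,t)\|<t^N$, then $\|x-\xi(t)\|\le t^{-N}\|G(x,t)\|$ for some branch $\xi$.*

(b) *Every branch satisfies $\xi(t)+t^N\mathbb B\subset U$ and $\|H(\xi(t),t)^{-1}\|\le t^{-N}$.*

(c) *For every branch, $z\mapsto\xi(z^c)$ is $C^\infty$ up to $z=0$. Moreover, $\xi(t)=\xi(0)+bt^\beta+o(t^\beta)$ for some $b\ne0$ and $\beta\ge1/c$.*

(d) *For every branch, either $\phi(\xi(t))/t\to\infty$ or $\phi(\xi(t))=O(t^{1+1/c})$ as $t\to0$.*

*Proof.* With the convention $\operatorname{dist}(x,\emptyset)=\infty$, consider the definable function

$$t\mapsto\inf_{x\in Q\setminus X(t)}\frac{\|G(x,t)\|}{\min\{1,\operatorname{dist}(x,X(t))\}}.$$

It is positive, because $Q$ is compact and all zeros are nonsingular. So (a) follows from D2. Applying D2 to $\operatorname{dist}(\xi(t),\mathbb R^n\setminus U)$ and to the least singular value of $H(\xi(t),t)$ gives (b).

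The smoothness in (c) is D3. If $\xi$ were constant near $0$, the identity $G(\xi,t)=0$ would force the coefficient $-a$ of $t^2$ to vanish. So $\|\xi(t)-\xi(0)\|$ is positive for small $t$, by monotonicity, and it is bounded below by a power of $t$, by D2. Taylor's formula now gives the expansion.

For (d), suppose that $\phi(\xi(t))/t$ does not tend to infinity. By monotonicity, it is bounded. Then $v(t):=F(\xi(t),t)$ is bounded and definable. After replacing $c$ by a multiple, D3 gives $tv'(t)=O(t^{1/c})$. Since $G(\xi(t),t)=0$,

$$v'(t)=\partial_tF(\xi(t),t)=-\frac{\phi(\xi(t))}{t^2}+O(1).$$

Therefore $\phi(\xi(t))/t=O(t^{1/c})$. □

Now fix a multiple $\nu$ of $c$ such that, for every branch,

$$\nu>\max\{2N+2,\ c,\ \beta,\ 1/\|b\|\}. \tag{13}$$

We call $(\nu,a)$ the *good pair*. The constants in the estimates below may depend on it. The next lemma shows that, with this pair, Steps 2 and 3 follow a branch from $t$ to $t^2$.

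**Lemma 5.3.** *Suppose that the good pair is in use, that $t=t_k$ is small enough, and that $\|x^k-\xi(t)\|\le t^\nu$ for some branch $\xi$. Then $H_k$ is nonsingular, and the point $y$ of Step 3 satisfies $\|y-\xi(t^2)\|\le t^{2\nu}$.*

*Proof.* Put $\tau_j:=z_j^\nu=t(1-jt^\nu)^\nu$, so that $0\le t-\tau_j\le\nu Dt^{\nu+1}$. By Lemma 5.2(c), $\xi'=O(1/t)$ on $[t/2,t]$. Hence

$$\|\xi(\tau_j)-\xi(t)\|=O(t^\nu),\qquad \|x^k-\xi(\tau_j)\|=O(t^\nu).$$

Let $B_j$ be the closed ball with center $\xi(\tau_j)$ and radius $\|x^k-\xi(\tau_j)\|$. It lies in the ball $\xi(t)+t^N\mathbb B\subset U$, on which $J$ is constant. The data are smooth on $Q$, so the formula for $H$ gives

$$\|H(x,\tau)-H(\xi(t),t)\|=O(t^{\nu-1})\qquad\text{for }x\in B_j,\ \tau\in[\tau_j,t].$$

By Lemma 5.2(b) and (13), $H_k$ is nonsingular and $\|H_k^{-1}\|\le2t^{-N}$.

On $B_j$, the Jacobian of the map (11) is $H_k^{-1}(H_k-H(x,\tau_j))$. Its norm is $O(t^{\nu-1-N})$, which is at most $t^{\nu/2}$ for small $t$. The map fixes $\xi(\tau_j)$, so it is a contraction of $B_j$ with this factor. After $2D+4$ steps,

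$$\|x^{k,j}-\xi(\tau_j)\|=O\big(t^{\nu(D+3)}\big). \tag{14}$$

The nodes $z_j$ and the target $t^{2/\nu}$ lie in $[0,t^{1/\nu}]$, and distinct nodes are at least $t^{1/\nu}t^\nu$ apart. So the Lagrange coefficients $w_j$ in $y=\sum_jw_jx^{k,j}$ satisfy $|w_j|\le t^{-\nu D}$.

Since $c$ divides $\nu$, the map $z\mapsto\xi(z^\nu)$ is smooth up to $0$. The interpolation remainder formula, applied to each coordinate, gives

$$\Big\|\sum_jw_j\xi(\tau_j)-\xi(t^2)\Big\|=O\big(t^{(D+1)/\nu}\big)=O\big(t^{2\nu+1/\nu}\big).$$

Together with (14), this yields $\|y-\xi(t^2)\|=O(t^{3\nu})+O(t^{2\nu+1/\nu})$, which is at most $t^{2\nu}$ for small $t$. □

### 5.2 The main results

**Theorem 5.4.** *Suppose that* (DC) *holds, and let* (NLP) *be a $C_M$ program satisfying A1 and A2. Then Algorithm 1 executes Step 1 only finitely many times, and $\{x^k\}$ converges to a CAKKT point $\bar x$. If $\nu$ is the last trial integer used, then*

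$$\|x^{k+1}-\bar x\|\le3\nu\,\|x^k-\bar x\|^2\quad\text{for all large }k.$$

*After the last restart, each iteration uses one evaluation of second derivatives, one matrix factorization and $O(\nu^4)$ evaluations of functions and gradients.*

*Proof.* *There are finitely many restarts.* Otherwise, Step 1 selects the good pair at arbitrarily large indices. Let $k$ be such an index. We show that, if $k$ is large enough, no further restart occurs.

The points $x^k$ and $r$ belong to the compact set $S$. The inequalities $F(x^k,t_k)\le F(r,t_k)$ and $\phi(r)\le t_k$ therefore give $\phi(x^k)\le Ct_k$, with $C$ independent of $k$. So the first alternative in (10) holds. By Lemma 5.2(a), some branch satisfies

$$\|x^k-\xi(t_k)\|\le t_k^{2\nu-N}\le t_k^\nu .$$

Since $\phi$ is Lipschitz on $Q$, we get $\phi(\xi(t_k))/t_k\le C+1$. There are finitely many branches, so for large $k$ this excludes those with $\phi(\xi(t))/t\to\infty$. By Lemma 5.2(d), $\phi(\xi(t))=O(t^{1+1/c})$.

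We now argue by induction. Suppose that iteration $i\ge k$ has been reached without a further restart, and that $\|x^i-\xi(t_i)\|\le t_i^\nu$. By Lemma 5.3, $H_i$ is nonsingular and $\|y-\xi(t_{i+1})\|\le t_{i+1}^\nu$. The map $G(\cdot,t)$ has Lipschitz constant $O(1/t)$ on $Q$. Hence

$$\|G(y,t_{i+1})\|=O(t_{i+1}^{\nu-1}),\qquad \phi(y)=O(t_{i+1}^{1+1/c}).$$

By (13), the first two tests in (12) hold. Since $\nu>\beta$, Lemma 5.2(c) gives

$$\|y-x^i\|=(1+o(1))\,\|b\|\,t_i^\beta .$$

This is at most $t_i^{1/\nu}$, because $\beta>1/\nu$. If $i>k$, the same estimate for the previous step gives

$$\frac{\|y-x^i\|}{\|x^i-x^{i-1}\|^2}=\frac{1+o(1)}{\|b\|}\le\nu .$$

So the third test holds as well. Thus $x^{i+1}=y$, and the induction continues. No further restart occurs, which is a contradiction.

*Convergence.* Let $(\nu,a)$ now be the last pair used. It need not be the good pair, so from here on we rely only on (12), which holds for all large $k$. The step lengths $\delta_k:=\|x^{k+1}-x^k\|$ satisfy

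$$\delta_k\le t_k^{1/\nu},\qquad \delta_{k+1}\le\nu\delta_k^2 .$$

Hence $x^k$ converges to some $\bar x$. Once $\nu\delta_k\le1/4$, we have $\sum_{i>k}\delta_i\le\delta_k/3$, and therefore

$$\tfrac23\delta_k\le\|x^k-\bar x\|\le\tfrac43\delta_k.$$

It follows that $\|x^{k+1}-\bar x\|\le\frac43\nu\delta_k^2\le3\nu\|x^k-\bar x\|^2$.

Finally, put $\lambda^k:=h(x^k)/t_k$ and $\mu^k:=g^+(x^k)/t_k$. By (1) and (12), $\phi(x^k)\to0$, $\nabla_x\mathcal L(x^k,\lambda^k,\mu^k)=O(t_k)$, and the complementarity sum is at most $2t_k^{1/\nu}$. So $\bar x$ is a CAKKT point. The cost of an iteration is read from Steps 2–4. □

The proof shows that the error and the CAKKT residuals fall below $\varepsilon$ after $O(\log\log(1/\varepsilon))$ evaluations, with a constant that depends on the problem and on the restoration procedure. The limit is a global minimizer if the program is convex. It is a KKT point if it satisfies CAKKT-regularity.

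We can now state the dichotomy. In items (iii) and (iv), a method may be randomized and may evaluate all derivatives of the data at points of its choice. Its output after $k$ evaluations is $x^k$. Let $\mathcal P_M$ be the family of convex $C_M$ programs in three variables that satisfy A1 and have the origin as a feasible point.

**Theorem 5.5.** *For a weight sequence $M$, the following are equivalent.*

(i) *The class $C_M$ is quasianalytic.*

(ii) *On every $C_M$ program satisfying A1 and A2, Algorithm 1 restarts finitely often and converges Q-quadratically to a CAKKT point.*

(iii) *There are a method and $\varepsilon>0$ such that, on every program in $\mathcal P_M$, the outputs converge to a minimizer with probability at least $\varepsilon$.*

(iv) *There are a method, $\varepsilon>0$ and a positive sequence $r_k\to0$ such that, on every program in $\mathcal P_M$ with a unique minimizer $\bar x$, we have $|f(x^k)-f(\bar x)|=O(r_k)$ with probability at least $\varepsilon$.*

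(v) *For every $C_M$ program, if $x^k$ is stationary for $f+\phi/\tau_k$ and $\tau_k\to0^+$, then every feasible limit point of $\{x^k\}$ is a CAKKT point.*

*Proof.* Theorem 5.4 says that (i) implies (ii). Under (ii), run Algorithm 1 with the restoration procedure that returns the origin. Since CAKKT points of convex programs are minimizers, this gives (iii), and it gives (iv) with $r_k=1/k$.

The problems (3) belong to $\mathcal P_M$. So Theorems 3.5 and 3.6 show that each of (iii) and (iv) implies (i).

To see that (i) implies (v), we follow the argument of [3]. Pass to a subsequence converging to a feasible point $\bar x$. The function $\phi$ is $C^1$ and, near $\bar x$, definable in a polynomially bounded structure. By the Łojasiewicz inequality [16], there are $C>0$ and $\alpha\in(0,1)$ such that $\phi^\alpha\le C\|\nabla\phi\|$ near $\bar x$. Stationarity gives $\|\nabla\phi(x^k)\|=O(\tau_k)$. Hence $\phi(x^k)/\tau_k\to0$, and (1) shows that $\bar x$ is a CAKKT point.

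Finally, suppose that (i) fails. By Lemma 3.1(b), there are functions $\chi_k\in\mathcal E$ on $\mathbb R$, with disjoint compact supports in $(0,\infty)$, such that $\chi_k=1$ near $2^{-k}$. Choose $\varepsilon_k>0$ with $\sum_k\varepsilon_k\|\chi_k\|_M<\infty$, and put $w:=\sum_k\varepsilon_k\chi_k$. Consider the $C_M$ program

$$\min\ -x_2\quad\text{s.t.}\quad h(x):=w(x_1)e^{x_2}=0 .$$

The points $(2^{-k},0)$ are stationary for $f+\phi/\tau_k$ with $\tau_k=\varepsilon_k^2\to0$. They converge to the feasible point $(0,0)$. However, $\partial\mathcal L/\partial x_2=-1+\lambda h$, so $\nabla_x\mathcal L$ and $\lambda h$ cannot both tend to zero. The program has no CAKKT point, and (v) fails. □

## 6 Conclusion

Without constraint qualifications, convergence of the iterates is governed, on the Denjoy–Carleman scale, by the series (DC). If the series converges, no method based on derivative and proximal evaluations can guarantee convergence or a rate, even on small convex problems. A theory that covers all smooth problems, with no conditions on the run, must therefore settle for weaker conclusions, such as statements about limit points. If the series diverges, quadratic convergence is attainable under A1 and A2 alone.

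The positive result is asymptotic. We have no bound on the number of restarts, on their cost, or on the final value of $\nu$. The closely spaced interpolation nodes would also require high precision in an implementation. Algorithm 1 thus shows what is attainable, and we make no claim about its numerical performance.

Two questions remain open here. One is which information about the feasible set, short of an exact projection, makes convergence possible for all smooth convex programs. The other is whether the hypotheses on restoration used in [4] are enough for this purpose.
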